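# Sharp Rates for Gibbs Measures with Estimated Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many Gibbs measures used in generalised Bayesian inference depend on a loss that is estimated from $m$ simulations. Existing theory bounds the resulting error from above, and so does not determine how large $m$ has to be. We find the exact concentration rate, with leading constants, when the loss is a smooth function of simulated averages. For $n$ observations and a learning rate $\lambda=o(m)$, the posterior excess risk is of order $n^{-1}+\lambda^{-1}+\lambda^2/m^2$, unless an explicit coefficient of the last term vanishes. For $\lambda\asymp n$, this improves the bound $n^{-1/2}+n^2/m$ of Frazier, Knoblauch and Drovandi (2024) to $n^{-1}+n^2/m^2$. We deduce necessary and sufficient simulation budgets for the $\beta$-divergence and the maximum mean discrepancy, and obtain them for kernel density estimates of the likelihood by the same method. In the last case, $(1+\delta)n$ simulations and a corrected learning rate recover the Bayes posterior.

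## 1 Introduction

Gibbs measures replace the negative log likelihood in Bayes' rule with another loss (Bissiri et al., 2016). They are used to obtain robustness (Ghosh and Basu, 2016; Chérief-Abdellatif and Alquier, 2020) and to handle models that can only be simulated (Turner and Sederberg, 2014). In both settings, the loss often contains an integral that must be estimated by simulation. A pseudo-marginal sampler (Andrieu and Roberts, 2009) that uses the estimate then targets a perturbed measure.

Frazier et al. (2024) began the asymptotic study of this measure. Their main theorem bounds its excess risk through the bias and variance of the estimated loss. Later work has revised the assumptions (Frazier et al., 2026) and added bounds in total variation (Lu et al., 2026; Zhao and Tang, 2026b). These bounds are driven by the size of the simulation noise. However, a perturbation that is constant in the parameter cancels on normalisation, so the error really depends on how the noise changes with the parameter.

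The current paper computes this dependence. We obtain a faster concentration rate, show that it is exact, and derive the following thresholds for a learning rate proportional to $n$. Each is necessary and sufficient under the conditions of Section 4.

| Loss | $\sqrt n$-concentration | Convergence to the intended posterior in total variation |
|---|---|---|
| $\beta$-divergence, location-scale model | $m\gtrsim n^{3/2}$ | $m/n^{3/2}\to\infty$ |
| Maximum mean discrepancy (MMD), well-specified model | $m\gtrsim n$ | $m/n\to\infty$ |
| Kernel density estimate (KDE), well-specified model | $m\gtrsim n$ | $m/n\to\infty$ |

For comparison, the budgets of Frazier et al. (2024) are $n^{5/2}$ for the $\beta$-divergence and $n^{9/4}$ for the KDE.

## 2 Motivation and Setup

We observe $y_{1:n}$ and use a model $\{P_\theta:\theta\in\Theta\}$ with densities $p_\theta$. The set $\Theta\subset\mathbb R^d$ is compact and convex with non-empty interior, and the prior density $\pi$ is continuous and positive. We write $Qf=\int f\,dQ$. The empirical measures of the data and of the simulations $u_{1:m}\overset{\rm iid}{\sim}P_\theta$ are $P_n$ and $\hat P_m$.

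### 2.1 Intended and Implicit Targets

Given a loss $L_n$ and a learning rate $\lambda>0$, the intended target is $\pi(\theta\mid L_n)\propto\pi(\theta)e^{-\lambda L_n(\theta)}$. Our losses are normalised per observation, so the rate $\omega$ of Frazier et al. (2024) corresponds to $\lambda=\omega n$. If $L_n$ is replaced by an estimate $L_{m,n}$ built from $u_{1:m}$, the implicit target is

$$\bar\pi(\theta)\propto\pi(\theta)Z(\theta),\qquad Z(\theta)=\mathbb E_{U_{1:m}\overset{\rm iid}{\sim}P_\theta}\big[e^{-\lambda L_{m,n}(\theta)}\big].$$

This is the Gibbs measure of the *effective loss* $\bar L=-\lambda^{-1}\log Z$. If $L$ is the population loss and $\theta_0$ its minimiser, the posterior excess risk is

$$\mathcal E_{m,n}=\int_\Theta\{L(\theta)-L(\theta_0)\}\,\bar\pi(\theta)\,d\theta .$$

### 2.2 Existing Guarantees

For Monte Carlo averages and $\lambda\asymp n$, Theorem 2 of Frazier et al. (2024) states that $\mathcal E_{m,n}=O_p(n^{-1/2}+n^2/m)$. The revised paper (Frazier et al., 2026) imposes an exponential moment condition and obtains a rate governed by $\min\{m,m^\kappa,n\}$, where $m^{-\kappa}$ is the order of the bias.

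For unbiased averages, Lu et al. (2026) bound the total variation error by $O(\lambda^2/m)$ and identify its leading variance term, provided that $\lambda^2/m\to0$. At $\lambda\asymp n$ this asks for $m\gg n^2$, which they reduce to $m\gg n^{3/2}$ by debiasing the sampler. Zhao and Tang (2026b) obtain the order $\lambda^2/m$, up to logarithms, for naive data subsampling. For subsampled moment-condition posteriors, Zhao and Tang (2026a) show that the covariance scales as $\lambda^{-1}+m^{-1}$.

### 2.3 Applicability of Results

Our general theory concerns losses of the form

$$L_n(\theta)=G_n(\theta,\mu_\theta),\qquad L_{m,n}(\theta)=G_n(\theta,\hat P_mf_\theta),\qquad \mu_\theta=P_\theta f_\theta, \tag{1}$$

where $f_\theta$ takes values in a separable Hilbert space $\mathcal H$. The estimator may be biased, and $G_n$ need not be convex.

For the $\beta$-divergence, $f_\theta=p_\theta^\beta$ and $G_n(\theta,x)=x-(1+1/\beta)P_np_\theta^\beta$. For the MMD with kernel $k$, $f(u)=k(\cdot,u)$ and $G_n(\theta,x)=\|x-P_nf\|^2$. The KDE loss is

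$$L_{m,n}=-P_n\log\hat p,\qquad \hat p(y)=\frac1m\sum_{j=1}^mk_h(y-u_j), \tag{2}$$

and estimates $L_n(\theta)=-P_n\log p_\theta$. It becomes singular as the bandwidth $h$ shrinks, so we treat it separately in Section 4.3.

### 2.4 Motivating Examples

Two examples show that structure such as (1) is needed for a faster rate. In both, $\Theta=[-1,1]$, the prior is uniform, and $P_\theta=\mathcal N(\theta,1)$.

First, let $L_n=1+\theta^2$ and $L_{m,n}=L_n\cdot\mathbf 1\{u_1\ne\max_ju_j\}$, with $\lambda=n$ and $m=n^4$. The unnormalised loss $nL_{m,n}$ satisfies the assumptions of Frazier et al. (2024) with $\sigma_n^2=4n^2$, $\kappa_1=\kappa_2=1$ and $\eta_1=\eta_2=1/2$. Yet $Z=m^{-1}+(1-m^{-1})e^{-n(1+\theta^2)}$, so $\bar\pi$ converges to the prior. Their Theorem 2 therefore needs more than bias and variance conditions.

Second, let $L_n=\theta^2$ and $L_{m,n}=\theta^2+|\theta|^{\alpha/2}(m^{-1}\sum_ju_j-\theta)$ with $0<\alpha<1$. This estimator is unbiased with Gaussian noise, and $\bar L=\theta^2-\lambda|\theta|^\alpha/(2m)$. The ratio $\bar\pi/\pi(\cdot\mid L_n)$ increases with $|\theta|$, so $\mathcal E_{m,n}\gtrsim\min\{1,\lambda^{-1}\}$. The density $\bar\pi$ itself increases with $|\theta|$ up to $r=\min\{1,(\alpha\lambda/4m)^{1/(2-\alpha)}\}$, so $\mathcal E_{m,n}\ge r^2/3$. Together these give $\mathcal E_{m,n}\gtrsim m^{-2/(4-\alpha)}$ for every $\lambda$. As $\alpha$ is arbitrary, exponential moment conditions alone cannot give a polynomial rate faster than $m^{-1/2}$. Under (1), we will obtain $m^{-2/3}$.

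## 3 A Sharp Asymptotic Theory

The behaviour of $\bar\pi$ is governed by the ratio $\tau=\lambda/m$ and by the *relaxed loss*

$$L_n^\tau(\theta)=\inf_Q\big\{G_n(\theta,Qf_\theta)+\tau^{-1}\mathrm{KL}(Q\|P_\theta)\big\},\qquad L_n^0=L_n. \tag{3}$$

In words, the simulations can imitate a distribution $Q$ that fits better than $P_\theta$, at an entropy cost. We first compare $\bar L$ with $L_n^\tau$ (Theorem 1), and then derive the concentration rate (Theorem 2) and its consequences (Corollaries 1 and 2).

### 3.1 Preliminaries

A map on a closed set is $C^k$ if it extends to a $k$ times continuously Fréchet differentiable map on a neighbourhood. Its $C^k$ norm is the supremum over the set of its derivatives of order $0,\dots,k$. We write $\|a\|_H^2=a^\top Ha$, $\mathrm{TV}(p,q)=\frac12\int|p-q|$, and $\Phi$ for the standard normal distribution function. Positive constants $c,C$ do not depend on $m$, $n$ or $\lambda$.

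A function on $\Theta$ is *regular* if it has a unique minimiser, this minimiser is interior, and the Hessian there is positive definite. We say that $\bar\pi$ *concentrates at rate $\sqrt n$* if its mass on $\{\|\theta-\theta_0\|>M_n/\sqrt n\}$ is $o_p(1)$ for every $M_n\to\infty$.

### 3.2 Approximation Quality (finite $n$ and $m$)

**Assumption 1.** *There are constants $0\le\gamma\le K$ and a closed convex subset $\mathcal X$ of the unit ball of $\mathcal H$ such that:*

*(i) $f_\theta$ takes values in $\mathcal X$, and the maps $\theta\mapsto p_\theta$ (in $L^1$ norm) and $\theta\mapsto f_\theta$ (in supremum norm) have $C^3$ norm at most $K$;*

*(ii) on $\Theta\times\mathcal X$, $\|G_n\|_{C^3}\le K$ and $\nabla_x^2G_n\succeq-\gamma I$.*

Any bounded $f_\theta$ can be rescaled into the unit ball, and the last inequality always holds with $\gamma=K$. We fix $0<T<\infty$ with $\gamma T\le1/2$. If $G_n$ is convex in $x$, then $T$ is arbitrary. The asymptotic variance of $\sqrt m\,L_{m,n}(\theta)$ is

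$$v_n(\theta)=\operatorname{Var}_{U\sim P_\theta}\langle\nabla_xG_n(\theta,\mu_\theta),f_\theta(U)\rangle .$$

**Theorem 1.** *Under Assumption 1, for all $m,n,\lambda$ with $\tau\le T$,*

$$\|\bar L-L_n^\tau\|_{C^1}\le\frac Cm,\qquad\Big\|L_n^\tau-L_n+\frac\tau2v_n\Big\|_{C^1}\le C\tau^2 .$$

The theorem allows $\lambda\asymp m$, where the variance of the log weight $\lambda L_{m,n}$ can be of order $m$. At the level of large deviations, (3) is what the theorems of Sanov and Varadhan predict, and Bolthausen (1986) gives precise asymptotics for a fixed functional. Corrections of order $1/m$ are also known for marginals of mean-field particle systems (Lacker, 2022; Ren and Wang, 2024). We borrow exponential tilting from this literature, and leave-one-out conditioning from the cavity method (Talagrand, 2011). Here they serve to bound the gradient in $\theta$, uniformly in $\theta$, $\tau$ and the data.

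### 3.3 Joint Asymptotics and Concentration (large $n$, large $m$)

From now on, $m$ and $\lambda$ are deterministic sequences indexed by $n$.

**Assumption 2.** *A non-random $G$ satisfies Assumption 1(ii), and $\Delta_n=\|G_n-G\|_{C^2}=O_p(n^{-1/2})$. The loss $L(\theta)=G(\theta,\mu_\theta)$ is regular, with minimiser $\theta_0$ and Hessian $H=\nabla^2L(\theta_0)$.*

Define $L^\tau$ and $v$ by replacing $G_n$ with $G$. Let $\hat\theta_n$ minimise $L_n$, and put

$$b=\tfrac12H^{-1}\nabla v(\theta_0).$$

We call $\tau_0\in(0,T]$ *admissible* if $L^\tau$ is regular for all $\tau\le\tau_0$, and denote its minimiser and Hessian by $\theta^\tau$ and $H_\tau$. By Lemma 2 in the appendix, every small $\tau_0$ is admissible and $\theta^\tau=\theta_0+\tau b+O(\tau^2)$. Estimating the loss thus moves the posterior towards parameters at which the estimate is noisier.

#### 3.3.1 Posterior Concentration

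The following is our main result.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $\lambda\to\infty$, and that $\tau\le\tau_0$ for an admissible $\tau_0$. Then*

$$\mathcal E_{m,n}=O_p(r_{m,n}),\qquad r_{m,n}=\frac1n+\frac1\lambda+\frac{\lambda^2}{m^2}.$$

*Moreover:*

*(i) if $\tau\to0$, then*

$$\mathcal E_{m,n}=\frac d{2\lambda}+\frac12\Big\|\hat\theta_n-\theta_0+\frac\lambda m\,b\Big\|_H^2+o_p(r_{m,n});$$

*(ii) if $\tau\to\tau_*$, then $\bar\pi$ concentrates at $\theta^{\tau_*}$, and $\mathcal E_{m,n}\to L(\theta^{\tau_*})-L(\theta_0)$ in probability;*

*(iii) if $v(\theta_0)=0$, then $\mathcal E_{m,n}=O_p(n^{-1}+\lambda^{-1})$.*

For $\lambda\asymp n$, the excess risk $n^{-1/2}$ is reached with $m\asymp n^{5/4}$, where the earlier bound needs $m\asymp n^{5/2}$. Part (i) also gives lower bounds.

**Corollary 1.** *In the setting of Theorem 2, let $b\ne0$ and let $\tau_0$ be sufficiently small.*

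*(i) If $\lambda=\omega n$, then $\bar\pi$ concentrates at rate $\sqrt n$ if and only if $m\gtrsim n^{3/2}$.*

*(ii) If $m=o(n^{3/2})$, then*

$$m^{2/3}\mathcal E_{m,n}\ge\tfrac34\big(2d^2\|b\|_H^2\big)^{1/3}-o_p(1),$$

*with asymptotic equality for $\lambda=\{dm^2/(2\|b\|_H^2)\}^{1/3}$.*

#### 3.3.2 Asymptotic Normality and Posterior Mean

Let $\theta_n^\tau$ minimise $L_n^\tau$, and let $\bar\theta_n$ be the mean of $\bar\pi$.

**Corollary 2.** *In the setting of Theorem 2:*

*(i) $\mathrm{TV}\{\bar\pi,\mathcal N(\theta_n^\tau,\lambda^{-1}H_\tau^{-1})\}=o_p(1)$ and $\bar\theta_n=\theta_n^\tau+o_p(\lambda^{-1/2})$, where $\theta_n^\tau=\hat\theta_n+\theta^\tau-\theta_0+O_p(\tau n^{-1/2})$;*

*(ii) if $\tau\to0$ and $b\ne0$, then*

$$\mathrm{TV}\{\bar\pi,\pi(\cdot\mid L_n)\}=\{1+o_p(1)\}\Big[2\Phi\Big(\frac{\lambda^{3/2}\|b\|_H}{2m}\Big)-1\Big];$$

*(iii) if $\tau\to0$, $\lambda=\omega n$ and $v(\theta_0)=0$, then $\mathrm{TV}\{\bar\pi,\pi(\cdot\mid L_n)\}=o_p(1)$.*

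The error in (ii) has exact order $\min\{1,\lambda^{3/2}/m\}$. In particular, $m\gg n^{3/2}$ suffices at $\lambda\asymp n$ without debiasing.

#### 3.3.3 A Lower Bound for All Simulation-Based Losses

The MMD and KDE losses depend on $\theta$ only through the law of the simulations. Any such loss is limited by the information in $m$ observations. The next result does not use Assumptions 1 and 2.

**Proposition 1.** *Let $L_{m,n}$ be any measurable function of $(u_{1:m},y_{1:n})$ alone for which $\bar\pi$ is defined. Let $\mathcal U\subset\Theta$ be a ball of radius $2r$ around $\theta_0$. Suppose that $p_\theta(u)>0$ and $-\nabla_\theta^2\log p_\theta(u)\preceq J$ for all $u$ and $\theta\in\mathcal U$, where $J\succ0$. Then for all $m,n,\lambda$ and $\|\theta-\theta_0\|\le r$,*

$$\bar\pi(\theta)\le\frac{\sup_{\mathcal U}\pi}{\inf_{\mathcal U}\pi}\Big(\int_{\|a\|\le r}e^{-ma^\top Ja/2}\,da\Big)^{-1}\le Cm^{d/2}.$$

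*Consequently, concentration at rate $\sqrt n$ requires $m\gtrsim n$.*

## 4 Applications

In this section the observations are independent draws from a distribution $P_0$.

### 4.1 $\beta$-divergence

**Theorem 3.** *Let $p_\theta(y)=\sigma^{-1}p\{(y-\xi)/\sigma\}$ with $\theta=(\xi,\sigma)\in\Theta\subset\mathbb R\times(0,\infty)$, where $p$ is a Gaussian or Student $t$ density. Suppose that the population $\beta$-divergence loss is regular, and let $\lambda=\omega n$. For any sequence $m$:*

*(i) $\bar\pi$ is consistent for $\theta_0$ if and only if $m/n\to\infty$;*

*(ii) it concentrates at rate $\sqrt n$ if and only if $m\gtrsim n^{3/2}$;*

*(iii) $\mathrm{TV}\{\bar\pi,\pi(\cdot\mid L_n)\}=o_p(1)$ if and only if $m/n^{3/2}\to\infty$.*

A budget proportional to $n$ therefore gives an inconsistent posterior, even if the model is well specified.

### 4.2 Maximum Mean Discrepancy (MMD)

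Let $k$ be a measurable kernel with $k(y,y)\le1$ and a separable reproducing kernel Hilbert space. Write $D=\partial_\theta\mu_\theta|_{\theta_0}$, and let $\Sigma$ be the covariance operator of $k(\cdot,U)$ under $P_{\theta_0}$.

**Theorem 4.** *Consider the MMD loss with $\lambda=\omega n$.*

*(i) Suppose that $P_0=P_{\theta_0}$, that $L$ is regular, and that the model satisfies Assumption 1(i) and the conditions of Proposition 1. Then every $\tau_0$ is admissible, and $H_\tau=2D^*(I+2\tau\Sigma)^{-1}D$. Concentration at rate $\sqrt n$ holds if and only if $m\gtrsim n$, and $\mathrm{TV}\{\bar\pi,\pi(\cdot\mid L_n)\}=o_p(1)$ if and only if $m/n\to\infty$.*

*(ii) Let the model be $\{\mathcal N(\theta,1):|\theta|\le1\}$, let $k(x,y)=e^{-(x-y)^2/2}$, and let the data come from $(1-\epsilon)\mathcal N(0,1)+\epsilon\delta_z$. For all but at most three values of $z$, and all sufficiently small $\epsilon>0$, Assumptions 1 and 2 hold with $b\ne0$.*

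*(iii) Suppose that the sample space is compact metric, $k$ is continuous and characteristic, $p_\theta(y)$ is positive and jointly continuous, and $P_0$ has a bounded density. If $m\to\infty$ and $m/n\to0$, then $\bar\pi$ concentrates on the minimisers of $\mathrm{KL}(P_0\|P_\theta)$.*

By (ii), an arbitrarily small contamination brings in the threshold $n^{3/2}$ of Corollary 1. By (iii), a sublinear budget gives the same limit as standard Bayesian inference, so the robustness of the MMD is lost. The recommendation $m\asymp\sqrt n$ in Frazier et al. (2024) was computed for a loss that is not multiplied by $n$, and does not carry over to $\lambda\asymp n$. For the MMD, (3) is a rescaled version of the KALE divergence, which Glaser et al. (2021) introduced to interpolate between the MMD and the KL divergence.

### 4.3 Kernel Density Estimation (KDE) for Intractable Likelihoods

We study (2), in which all observations share one simulated sample. Like Frazier et al. (2024), we take univariate densities that are bounded below. We place them on a circle to avoid boundary bias.

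**Assumption 3.** *(i) The density $p_\theta(y)$ is positive and $C^3$ on $\Theta\times\mathbb R/\mathbb Z$. The model is identifiable, $P_0=P_{\theta_0}$ for an interior $\theta_0$, and the Fisher information $I_0$ at $\theta_0$ is positive definite.*

*(ii) The kernel $k_h$ is a symmetric probability density on the circle, with $k_h\le K/h$, Lipschitz constant at most $K/h^2$, and $\int_{-1/2}^{1/2}y^2k_h(y)\,dy\le Kh^2$.*

*(iii) $h\sqrt n/\log n\to\infty$ and $hn^{1/4}\to0$.*

Part (ii) holds for the Epanechnikov and wrapped Gaussian kernels. Here $\hat\theta_n$ is the maximum likelihood estimator, and $\pi(\cdot\mid y_{1:n})$ is the Bayes posterior.

**Theorem 5.** *Under Assumption 3, if $\lambda\asymp n$ and $m\gtrsim n$, then $\mathcal E_{m,n}=O_p(n^{-1})$ and*

$$\mathrm{TV}\big\{\bar\pi,\ \mathcal N\big(\hat\theta_n,(\lambda^{-1}+m^{-1})I_0^{-1}\big)\big\}=o_p(1).$$

*Further, for any sequence $m$ and fixed $\delta\in(0,1)$:*

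*(i) if $\lambda=n$, concentration at rate $\sqrt n$ holds if and only if $m\gtrsim n$, and $\mathrm{TV}\{\bar\pi,\pi(\cdot\mid y_{1:n})\}=o_p(1)$ if and only if $m/n\to\infty$;*

*(ii) if $m\ge(1+\delta)n$ and $\lambda=nm/(m-n)$, then $\mathrm{TV}\{\bar\pi,\pi(\cdot\mid y_{1:n})\}=o_p(1)$;*

*(iii) if $m\le(1-\delta)n$ and $\theta$ is the natural parameter of an exponential family, this convergence fails for every $\lambda$ and every loss covered by Proposition 1.*

For von Mises models, for example, the corrected KDE posterior uses the fewest simulations possible among such losses, including the leading constant. The factor $\lambda^{-1}+m^{-1}$ parallels the one in Zhao and Tang (2026a), and the power likelihood approximation to coarsened posteriors in Miller and Dunson (2019).

## 5 Discussion

For smooth losses, the cost of estimation is determined by the variance function $v$ near $\theta_0$. If its gradient is non-zero, the posterior is displaced by order $\lambda/m$, and the critical budget at $\lambda\asymp n$ is $n^{3/2}$. If $v(\theta_0)=0$, there is no such displacement and a linear budget gives the parametric rate.

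Our results describe the invariant measure of a sampler. Fast mixing is a separate requirement and may need larger budgets (Lu et al., 2026). We have also assumed a compact parameter space of fixed dimension and bounded features. For non-smooth discrepancies such as the Wasserstein distance, only Proposition 1 applies.

## References

- Andrieu, C. and G. O. Roberts (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.* 37, 697–725.
- Bissiri, P. G., C. C. Holmes, and S. G. Walker (2016). A general framework for updating belief distributions. *J. R. Statist. Soc. B* 78, 1103–1130.
- Bolthausen, E. (1986). Laplace approximations for sums of independent random vectors. *Probab. Theory Related Fields* 72, 305–318.
- Chérief-Abdellatif, B.-E. and P. Alquier (2020). MMD-Bayes: Robust Bayesian estimation via maximum mean discrepancy. *Symposium on Advances in Approximate Bayesian Inference*, 1–21.
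- Frazier, D. T., J. Knoblauch, and C. Drovandi (2024). The impact of loss estimation on Gibbs measures. arXiv:2404.15649, first version.
- Frazier, D. T., J. Knoblauch, J. Jewson, and C. Drovandi (2026). Exact sampling of Gibbs measures with estimated losses. arXiv:2404.15649, revised version.
- Ghosh, A. and A. Basu (2016). Robust Bayes estimation using the density power divergence. *Ann. Inst. Statist. Math.* 68, 413–437.
- Glaser, P., M. Arbel, and A. Gretton (2021). KALE flow: A relaxed KL gradient flow for probabilities with disjoint support. *Advances in Neural Information Processing Systems* 34.
- Lacker, D. (2022). Quantitative approximate independence for continuous mean field Gibbs measures. *Electron. J. Probab.* 27.
- Lu, Y., J. E. Lee, and G. K. Nicholls (2026). Bessel-debiased pseudo-marginal MCMC for generalised Bayesian inference. arXiv:2608.16573.
- Miller, J. W. and D. B. Dunson (2019). Robust Bayesian inference via coarsening. *J. Amer. Statist. Assoc.* 114, 1113–1125.
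- Ren, Z. and S. Wang (2024). Size of chaos for Gibbs measures of mean field interacting diffusions. arXiv:2411.14236.
- Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I*. Springer.
- Turner, B. M. and P. B. Sederberg (2014). A generalized, likelihood-free method for posterior estimation. *Psychon. Bull. Rev.* 21, 227–250.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Zhao, W. and R. Tang (2026a). Subsampled pseudo-posteriors for scalable Bayesian moment-condition inference. arXiv:2609.05308.
- Zhao, W. and R. Tang (2026b). Subsampling approximations to Gibbs posteriors with non-smooth losses. arXiv:2611.38721.

# Appendix

For fixed $\theta$ and data, $\tilde P$ denotes the law of $U_{1:m}$ with density $e^{-\lambda L_{m,n}(\theta)}/Z(\theta)$ relative to $P_\theta^{\otimes m}$, and $\tilde{\mathbb E}$ is its expectation. This law is exchangeable. A dot denotes a derivative in $\theta$. To prove convergence in probability, we pass to subsequences along which $\tau$ converges and the relevant $o_p(1)$ terms vanish almost surely.

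## A Technical Lemmas

### A.1 Lemma 1

For $g\in\mathcal H$, define

$$M(\theta,g)=\frac{P_\theta(f_\theta e^{\langle g,f_\theta\rangle})}{P_\theta e^{\langle g,f_\theta\rangle}},\qquad N(\theta,\tau,g)=\int_0^1\langle g,M(\theta,-s\tau g)\rangle\,ds.$$

Then $N=-\tau^{-1}\log P_\theta e^{-\tau\langle g,f_\theta\rangle}$ for $\tau>0$, and $\nabla_gN=M(\theta,-\tau g)$. The denominator of $M$ is at least $e^{-\|g\|}$, so by Assumption 1(i), $M$ and $N$ have bounded $C^3$ norms on bounded sets. Further, $M$ takes values in $\mathcal X$, and $\nabla_gM$ is a covariance operator lying between $0$ and $I$.

Parts (i) and (ii) below hold for any function satisfying Assumption 1(ii), so we drop the index $n$.

**Lemma 1.** *Under Assumption 1, the following hold on $\Theta\times[0,T]$.*

*(i) The equations $x=M(\theta,-\tau g)$ and $g=\nabla_xG(\theta,x)$ have a unique solution, and*

$$L^\tau(\theta)=G(\theta,x)-\langle g,x\rangle+N(\theta,\tau,g). \tag{4}$$

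*With $S=(\nabla_gM)(\theta,-\tau g)$ and $A=\nabla_x^2G(\theta,x)$, we have $\|(I+\tau SA)^{-1}\|\le C$.*

*(ii) The map $(\theta,\tau)\mapsto L^\tau(\theta)$ has $C^3$ norm at most $C$. Moreover, $\partial_\tau L^\tau|_{\tau=0}=-v/2$ and $\nabla L^\tau(\theta)=\Psi(x)$, where*

$$\Psi(z)=\partial_\theta G(\theta,z)+(\partial_\theta N)(\theta,\tau,\nabla_xG(\theta,z)).$$

*(iii) Under Assumption 2, $(\theta,\tau)\mapsto L_n^\tau(\theta)-L^\tau(\theta)$ has $C^2$ norm at most $C\Delta_n$.*

*Proof.* (i) At $\tau=0$ the solution is $x=\mu_\theta$. Let $(x,g)$ be a solution for some $\tau>0$, and put

$$dQ_*=e^{-\tau\langle g,f_\theta\rangle+\tau N}dP_\theta,\qquad B(z)=G(\theta,z)-G(\theta,x)-\langle g,z-x\rangle. \tag{5}$$

Then $Q_*f_\theta=x$. The objective in (3) equals the right side of (4) plus $B(Qf_\theta)+\tau^{-1}\mathrm{KL}(Q\|Q_*)$. We have $B(z)\ge-\gamma\|z-x\|^2/2$, and Pinsker's inequality gives $\mathrm{KL}(Q\|Q_*)\ge\|Qf_\theta-x\|^2/2$. As $\gamma\tau\le1/2$,

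$$B(Qf_\theta)+\tau^{-1}\mathrm{KL}(Q\|Q_*)\ge\|Qf_\theta-x\|^2/(4\tau), \tag{6}$$

and both sides vanish at $Q=Q_*$. This proves (4) and uniqueness. Since $I+\tau S^{1/2}AS^{1/2}\succeq I/2$, the operator

$$(I+\tau SA)^{-1}=I-\tau S^{1/2}(I+\tau S^{1/2}AS^{1/2})^{-1}S^{1/2}A$$

has norm at most $1+2TK$.

The derivative of $z\mapsto z-M(\theta,-\tau\nabla_xG(\theta,z))$ at a solution is $I+\tau SA$. By the implicit function theorem, solutions continue locally in $\tau$ with uniformly bounded derivative. They remain in the closed set $\mathcal X$, and so extend to the endpoint of any interval of existence. Hence a solution exists on all of $[0,T]$.

(ii) Implicit differentiation shows that $x$ and $g$ have bounded $C^2$ norms in $(\theta,\tau)$. The right side of (4) is stationary in $(x,g)$ at the solution. Therefore $\nabla L^\tau=\Psi(x)$ and $\partial_\tau L^\tau=(\partial_\tau N)(\theta,\tau,g)$, and both have bounded $C^2$ norms. At $\tau=0$, the latter equals $-\langle g,Sg\rangle/2=-v/2$.

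(iii) Let $x_n$ be the solution for $G_n$. Apply (6) to each of the two problems at the minimiser of the other, and add. This gives

$$\|x_n-x\|^2/(2\tau)\le(G-G_n)(\theta,x_n)-(G-G_n)(\theta,x)\le\Delta_n\|x_n-x\|,$$

so $\|x_n-x\|\le2T\Delta_n$. The derivatives of $L^\tau$ up to order two are sums of products of $\tau$, $x$, $(I+\tau SA)^{-1}$, and derivatives of $G$, $M$ and $N$ of order at most two at the solution. Each factor is bounded, and changes by $O(\Delta_n)$ when $(G,x)$ is replaced by $(G_n,x_n)$. ∎

### A.2 Lemma 2

**Lemma 2.** *Under Assumptions 1 and 2, every small $\tau_0$ is admissible. For any admissible $\tau_0$, the following hold uniformly in $\tau\le\tau_0$.*

*(i) $\theta^\tau=\theta_0+\tau b+O(\tau^2)$. If $v(\theta_0)=0$, then $\theta^\tau=\theta_0$.*

*(ii) If $\Delta_n$ is small enough, then $L_n^\tau(\theta)-L_n^\tau(\theta_n^\tau)\ge c\|\theta-\theta_n^\tau\|^2$ on $\Theta$, and*

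$$\theta_n^\tau=\theta^\tau+O(\Delta_n),\qquad\theta_n^\tau-\hat\theta_n=\theta^\tau-\theta_0+O(\tau\Delta_n).$$

*Proof.* Regularity is preserved by small $C^2$ perturbations, and $\|L^\tau-L\|_{C^2}\le C\tau$ by Lemma 1. This gives the first claim.

On $[0,\tau_0]$, the minimiser $\theta^\tau$ is continuous by uniqueness and compactness. By the implicit function theorem it is $C^2$, with

$$\partial_\tau\theta^\tau=-\{\nabla^2L^\tau(\theta^\tau)\}^{-1}(\partial_\tau\nabla L^\tau)(\theta^\tau). \tag{7}$$

At $\tau=0$ this equals $b$. If $v(\theta_0)=0$, the tilt in (5) with $x=\mu_{\theta_0}$ leaves $P_{\theta_0}$ unchanged, so $L^\tau(\theta_0)=L(\theta_0)$. Since $L^\tau\le L$ everywhere, $\nabla L^\tau(\theta_0)=\nabla L(\theta_0)=0$. The set $\{\tau:\theta^\tau=\theta_0\}$ is then open by local uniqueness of critical points. It is also closed and contains $0$, which proves (i).

By compactness, there is a fixed radius such that each $L^\tau$ is uniformly strongly convex on the ball of that radius around $\theta^\tau$, and exceeds its minimum by a fixed amount outside it. By Lemma 1(iii), $L_n^\tau$ inherits both properties when $\Delta_n$ is small. This gives the quadratic lower bound and $\theta_n^\tau-\theta^\tau=O(\Delta_n)$. Formula (7) also holds for $\theta_n^\tau$, so $\partial_\tau(\theta_n^\tau-\theta^\tau)=O(\Delta_n)$. Integrating from $0$ to $\tau$ completes the proof. ∎

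### A.3 Lemma 3

We use Laplace's method in the following standard form.

**Lemma 3.** *Let $\lambda\to\infty$, and let $\theta_n$ converge to an interior point of $\Theta$. Suppose that*

$$\rho_n(t)=\lambda\{\ell_n(\theta_n+t/\sqrt\lambda)-\ell_n(\theta_n)\}$$

*converges pointwise to $t^\top Vt/2$, and that $\rho_n(t)\ge c\|t\|^2-C$ wherever it is defined. Then the density $q_n$ of $\sqrt\lambda(\theta-\theta_n)$ under $\pi(\cdot\mid\ell_n)$ converges pointwise to $\mathcal N(t;0,V^{-1})$, is eventually bounded by $Ce^{-c\|t\|^2}$, and satisfies*

$$\int(1+\|t\|^3)\,|q_n(t)-\mathcal N(t;0,V^{-1})|\,dt\to0.$$

*Proof.* Apply dominated convergence to $\pi(\theta_n+t/\sqrt\lambda)e^{-\rho_n(t)}$, extended by zero, and normalise. ∎

## B Proofs of Main Results

### B.1 Theorem 1

The second bound follows from Lemma 1(ii) by Taylor expansion in $\tau$. For the first, fix $\theta$ and suppress $n$ and $\theta$. Let $x,g,Q_*,B$ be as in Lemma 1, and put $X=\hat P_mf$ and $V=\sqrt m\|X-x\|$.

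*Step 1: tilting.* Changing measure from $P_\theta$ to $Q_*$ and using $m\tau=\lambda$ gives

$$Z=e^{-\lambda L^\tau}\,\mathbb E_*e^{-\lambda B(X)},\qquad\frac{d\tilde P}{dQ_*^{\otimes m}}=\frac{e^{-\lambda B(X)}}{\mathbb E_*e^{-\lambda B(X)}},$$

where $\mathbb E_*$ is expectation under $Q_*^{\otimes m}$. Under this law $\mathbb E_*V^2\le1$, and McDiarmid's inequality bounds the probability of $\{V>1+t\}$ by $e^{-t^2/2}$. Thus $\mathbb E_*(1+V^2)e^{V^2/4}\le C$.

We have $-\tau\gamma V^2/2\le\lambda B(X)\le\tau KV^2/2$ and $2\tau\gamma\le1$. Jensen's inequality therefore gives

$$e^{-\tau K/2}\le\mathbb E_*e^{-\lambda B(X)}\le\big(\mathbb E_*e^{V^2/4}\big)^{2\tau\gamma}\le e^{C\tau}.$$

It follows that $|\bar L-L^\tau|\le C\tau/\lambda=C/m$, and that

$$\tilde{\mathbb E}\|X-x\|^2\le m^{-1}e^{TK/2}\,\mathbb E_*V^2e^{V^2/4}\le C/m. \tag{8}$$

*Step 2: conditioning.* Let $\hat g=\nabla_xG(X)$. Replacing $U_1$ by $u$ changes $\lambda G(X)$ by $\tau\langle\hat g,f(u)-f(U_1)\rangle+O(\tau/m)$. Under $\tilde P$, the conditional density of $U_1$ given $U_{2:m}$ is therefore $wp_\theta/\int wp_\theta$, where

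$$w(u)=\exp\{-\tau\langle\hat g,f(u)\rangle+r(u)\},\qquad\|r\|_\infty\le C\tau/m. \tag{9}$$

Assumption 1 allows us to differentiate $Z$ under the integral. By exchangeability,

$$\nabla\bar L=\tilde{\mathbb E}\Big[\partial_\theta G(X)+\langle\hat g,\dot f(U_1)\rangle-\frac1\tau\frac{\int w\dot p_\theta}{\int wp_\theta}\Big].$$

Replacing $U_1$ changes $\hat g$ by $O(1/m)$. Hence the middle term has conditional expectation $\int\langle\hat g,\dot f\rangle wp_\theta/\int wp_\theta+O(1/m)$. Deleting $r$ from (9) changes this ratio and the ratio $\int w\dot p_\theta/\int wp_\theta$ by $O(\tau/m)$. After the deletion, the last two terms sum to $(\partial_\theta N)(\theta,\tau,\hat g)$. Applying the same conditioning to $\tilde{\mathbb E}X=\tilde{\mathbb E}f(U_1)$, we obtain

$$\nabla\bar L=\tilde{\mathbb E}\Psi(X)+O(1/m),\qquad\tilde{\mathbb E}X=\tilde{\mathbb E}M(\theta,-\tau\nabla_xG(X))+O(1/m). \tag{10}$$

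*Step 3: linearising.* Both functions of $X$ in (10) have bounded second derivatives. Expanding the second identity around $x$ and using (8) gives $(I+\tau SA)\tilde{\mathbb E}(X-x)=O(1/m)$. Lemma 1(i) then gives $\tilde{\mathbb E}(X-x)=O(1/m)$. Expanding the first identity now yields $\nabla\bar L=\Psi(x)+O(1/m)=\nabla L^\tau+O(1/m)$. ∎

### B.2 Theorem 2

Apply Lemma 3 with $\ell_n=\bar L$ and $\theta_n=\theta_n^\tau$, along a subsequence with $\tau\to\tau_*$ and $\Delta_n\to0$. By Theorem 1, replacing $\bar L$ with $L_n^\tau$ changes $\rho_n(t)$ by at most $C\sqrt\lambda\|t\|/m\le C\|t\|/\sqrt\lambda$. For $L_n^\tau$, Lemmas 1 and 2 give the hypotheses of Lemma 3 with $V=H_{\tau_*}$. Hence the density $\bar q$ of $t=\sqrt\lambda(\theta-\theta_n^\tau)$ under $\bar\pi$ satisfies

$$\int(1+\|t\|^3)\,|\bar q(t)-\mathcal N(t;0,H_\tau^{-1})|\,dt=o_p(1). \tag{11}$$

This proves (ii). Put $e=\theta_n^\tau-\theta_0$. Since $L(\theta)-L(\theta_0)\le C\|\theta-\theta_0\|^2$, we have $\mathcal E_{m,n}\le C\|e\|^2+O_p(\lambda^{-1})$. By Lemma 2, $e=O(\tau+\Delta_n)$ in general, and $e=O(\Delta_n)$ if $v(\theta_0)=0$. This proves the general bound and (iii).

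If $\tau\to0$, then (11) gives $\int t\bar q=o_p(1)$ and $\int\|t\|_H^2\bar q=d+o_p(1)$. A Taylor expansion of $L$ at $\theta_0$ yields

$$\mathcal E_{m,n}=\tfrac12\|e\|_H^2+\frac{d+o_p(1)}{2\lambda}+o_p(1)\frac{\|e\|}{\sqrt\lambda}+O_p\big(\|e\|^3+\lambda^{-3/2}\big).$$

By Lemma 2, $e=\hat\theta_n-\theta_0+\tau b+o_p(\tau)$, and (i) follows. ∎

### B.3 Corollary 1

Take $\tau_0$ so small that $\|\theta^\tau-\theta_0\|\ge\tau\|b\|/2$ for $\tau\le\tau_0$. If $\lambda=\omega n$, then (11) and Lemma 2 show that $\bar\pi$ concentrates around $\theta^\tau$ at rate $\sqrt n$. It does so around $\theta_0$ exactly when $\sqrt n\,\tau$ is bounded, which is (i).

For (ii), the left side diverges along subsequences with $\tau\to\tau_*>0$, by Theorem 2(ii). If $\tau\to0$, then $\lambda^{-1}+\tau^2\ge m^{-2/3}\gg n^{-1}$. Theorem 2(i) becomes

$$\mathcal E_{m,n}=\{1+o_p(1)\}\Big(\frac d{2\lambda}+\frac{\lambda^2\|b\|_H^2}{2m^2}\Big),$$

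and minimising the last factor over $\lambda$ gives the claim. ∎

### B.4 Corollary 2

Part (i) follows from (11) and Lemma 2. Lemma 3 also shows that $\pi(\cdot\mid L_n)$ is within $o_p(1)$ of $\mathcal N(\hat\theta_n,\lambda^{-1}H^{-1})$ in total variation, which gives (iii).

For (ii), put $s=\sqrt\lambda\,\tau$ and pass to a subsequence on which $s$ converges in $[0,\infty]$. We have $\sqrt\lambda(\theta_n^\tau-\hat\theta_n)=s\{b+o(1)\}$. If the limit of $s$ is non-zero, the claim follows from

$$\mathrm{TV}\{\mathcal N(a,H^{-1}),\mathcal N(0,H^{-1})\}=2\Phi(\|a\|_H/2)-1.$$

Suppose instead that $s\to0$. Let $q$ be the density of $t=\sqrt\lambda(\theta-\hat\theta_n)$ under $\pi(\cdot\mid L_n)$. Its density under $\bar\pi$ is $qe^R/\int qe^R$, where

$$R(t)=-\lambda\big\{(\bar L-L_n)(\hat\theta_n+t/\sqrt\lambda)-(\bar L-L_n)(\hat\theta_n)\big\}.$$

Theorem 1 and Lemma 1(iii) give $\nabla(\bar L-L_n)=-\tau\{\nabla v/2+O(\Delta_n+\tau+\lambda^{-1})\}$. Thus $|R(t)|\le Cs\|t\|$ and $R(t)/s\to t^\top Hb$. By Lemma 3 and dominated convergence, $\int qe^R=1+o(s)$ and

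$$s^{-1}\mathrm{TV}\{\bar\pi,\pi(\cdot\mid L_n)\}\to\tfrac12\int|t^\top Hb|\,\mathcal N(t;0,H^{-1})\,dt=\Phi'(0)\|b\|_H.$$

This is also the limit of $s^{-1}\{2\Phi(s\|b\|_H/2)-1\}$. ∎

### B.5 Proposition 1

For $\|a\|\le r$, the Hessian bound gives $\{p_{\theta+a}(u)p_{\theta-a}(u)\}^{1/2}\ge p_\theta(u)e^{-a^\top Ja/2}$. Take the product over $u_1,\dots,u_m$, bound the geometric mean by the arithmetic mean, and integrate against $e^{-\lambda L_{m,n}}$. The result is

$$\tfrac12\{Z(\theta+a)+Z(\theta-a)\}\ge Z(\theta)e^{-ma^\top Ja/2}.$$

Integrating over $a$ gives $\int\pi Z\ge(\inf_{\mathcal U}\pi)\,Z(\theta)\int_{\|a\|\le r}e^{-ma^\top Ja/2}da$, which proves the density bound. The ball of radius $M_n/\sqrt n\le r$ around $\theta_0$ therefore has mass at most $C(M_n^2m/n)^{d/2}$. If $m/n\to0$ along a subsequence, this vanishes there for slowly growing $M_n$. ∎

## C Applications

We repeatedly use the following fact (van der Vaart, 1998, Example 19.7). If $\psi_\theta(y)$ is bounded and Lipschitz in $\theta\in\Theta$, uniformly in $y$, then

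$$\sup_\theta|(P_n-P_0)\psi_\theta|=O_p(n^{-1/2}). \tag{12}$$

### C.1 Theorem 3

The $\theta$-derivatives of $p_\theta^\beta$ of each order are uniformly bounded, and those of $p_\theta$ have integrable envelopes. After rescaling $f_\theta$, Assumption 1 holds with $\gamma=0$, and (12) gives Assumption 2.

Let $W=p(U)^\beta$ with $U\sim p$. Then $v(\theta)=\sigma^{-2\beta}\operatorname{Var}W$, so $b\ne0$. When $m/n\to\infty$, all claims follow from Theorem 2 and Corollaries 1 and 2.

It remains to prove inconsistency along any subsequence with $\tau\ge\tau_1>0$. By independence of the simulations,

$$\bar L-L_n=-\tau^{-1}\log\mathbb Ee^{-\tau\sigma^{-\beta}W}-\sigma^{-\beta}\mathbb EW.$$

With $a=\tau\sigma^{-\beta}$, this gives

$$\partial_\sigma(\bar L-L_n)=\beta\sigma^{-\beta-1}\Big\{\mathbb EW-\frac{\mathbb E(We^{-aW})}{\mathbb Ee^{-aW}}\Big\}.$$

The tilted mean is strictly decreasing in $a$, so the right side is at least some $c>0$, uniformly in $\theta$ and $\tau\ge\tau_1$. With probability tending to one, $\partial_\sigma\bar L\ge c/2$ on a fixed ball of radius $2r$ around $\theta_0$. Compare the ball of radius $r$ with its translate by $-r$ in the $\sigma$ direction. This shows that its mass under $\bar\pi$ is at most $Ce^{-\lambda cr/2}$. Since $\pi(\cdot\mid L_n)$ is consistent, all three properties fail. ∎

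### C.2 Theorem 4

In (i) and (ii), Assumption 1 holds with $\gamma=0$, and $\Delta_n\le C\|P_nf-P_0f\|=O_p(n^{-1/2})$.

(i) Here $G(\theta,x)=\|x-\mu_{\theta_0}\|^2$, so $v(\theta_0)=0$. Pinsker's inequality gives

$$L(\theta)\ge L^\tau(\theta)\ge\inf_x\Big\{\|x-\mu_{\theta_0}\|^2+\frac{\|x-\mu_\theta\|^2}{2\tau}\Big\}=\frac{L(\theta)}{1+2\tau}.$$

Hence every $\tau_0$ is admissible. At $\theta_0$ we have $g=0$, and differentiating the equations of Lemma 1(i) gives $\dot g=2(I+2\tau\Sigma)^{-1}D$. Since $N(\theta,\tau,0)=0$ and $\nabla_gN(\theta,\tau,0)=\mu_\theta$, Lemma 1(ii) gives $H_\tau=D^*\dot g$, as claimed. Theorem 2(iii) and Proposition 1 give the concentration threshold.

Convergence in total variation for $m/n\to\infty$ is Corollary 2(iii). Conversely, such convergence forces $m\gtrsim n$. By Corollary 2(i), it then suffices to show that $H_\tau\ne H$ for $\tau>0$.

If $H_\tau=H$, then $D^*\Sigma(I+2\tau\Sigma)^{-1}D=0$, so $\Sigma D=0$. For each $a\in\mathbb R^d$, the function $\langle Da,f\rangle$ is then constant $P_{\theta_0}$-almost surely. Now $\int\dot p_{\theta_0}=0$, and $\dot p_{\theta_0}=0$ almost everywhere on $\{p_{\theta_0}=0\}$ because densities are non-negative and $\theta_0$ is interior. Thus $\|Da\|^2=\int\langle Da,f\rangle\,a^\top\dot p_{\theta_0}=0$, which contradicts $H=2D^*D\succ0$.

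(ii) In this part, evaluate $D$ and $\Sigma$ at $\theta=0$. Gaussian integration shows that $D(z)$ is a positive multiple of $ze^{-z^2/4}$, and that $(\Sigma D)(z)=\mathbb E\{D(U)k(U,z)\}$ is a positive multiple of $ze^{-3z^2/10}$. Both functions are odd, and hence orthogonal to the embedding $\mu_0$ of $\mathcal N(0,1)$.

For small $\epsilon$, the loss $L$ is regular, and its first-order condition gives $\theta_0=a\epsilon+O(\epsilon^2)$ with $a=D(z)/\|D\|^2$. Put $r_\theta=\mu_\theta-(1-\epsilon)\mu_0-\epsilon k(\cdot,z)$, so that

$$r_{\theta_0}=\epsilon\{aD+\mu_0-k(\cdot,z)\}+O(\epsilon^2).$$

Since $v(\theta)=4\operatorname{Var}_{P_\theta}\{r_\theta(U)\}$,

$$v'(\theta_0)=8\langle\Sigma D,r_{\theta_0}\rangle+O(\epsilon^2)=\epsilon z\big(c_1e^{-z^2/4}-c_2e^{-3z^2/10}\big)+O(\epsilon^2)$$

for constants $c_1,c_2>0$. The leading coefficient has at most three zeros.

(iii) The measure $\bar\pi$ is the $\theta$-marginal of the joint law

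$$\mathbb J(d\theta,du)\propto\pi(\theta)e^{-\lambda L_{m,n}}P_\theta^{\otimes m}(du)\,d\theta.$$

As $P_\theta\ge cP_0$, Jensen's inequality bounds its normalising constant below by

$$c^m\exp\{-\lambda(\|P_nf-P_0f\|^2+1/m)\}=e^{-o_p(\lambda)}.$$

Hence $\mathbb J(L_{m,n}>\eta)=o_p(1)$ for each $\eta>0$, and $\|\hat P_mf-P_0f\|\to0$ in probability under $\mathbb J$.

The set of probability measures is weakly compact. On it, the maps $Q\mapsto\|Qf-P_0f\|$ and $Q\mapsto\sup_\theta|(Q-P_0)\log p_\theta|$ are continuous, and the first vanishes only at $P_0$. Therefore $\hat P_m\log p_\theta\to P_0\log p_\theta$ uniformly in $\theta$, in probability under $\mathbb J$. Given $u_{1:m}$, the density of $\theta$ is proportional to $\pi(\theta)\exp(m\hat P_m\log p_\theta)$. As $m\to\infty$, it concentrates on the maximisers of $P_0\log p_\theta$. ∎

### C.3 Theorem 5

Assume first that $\lambda\asymp n$ and $m\gtrsim n$, so that $\tau$ is bounded. Write

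$$p_0=p_{\theta_0},\quad s_\theta=\dot p_\theta/p_\theta,\quad\zeta_\theta=p_\theta/p_0-1,\quad k^u=k_h(\cdot-u),\quad\varepsilon=h+\sqrt{\log n/(nh)}.$$

Assumption 3(iii) implies

$$\sqrt n\,\varepsilon\to\infty,\qquad\sqrt n\,\varepsilon^2\to0,\qquad\lambda\varepsilon^2+\log n=o(mh),\qquad(mh)^{-1}\le C\tau\varepsilon^2. \tag{13}$$

By symmetry of $k_h$, convolution with it changes $p_\theta$ and $\dot p_\theta$ by $O(h^2)$.

*Step 1: the data.* With probability tending to one,

$$\sup_u\|P_n(k^u\psi/p_0)-\psi(u)\|\le C\varepsilon\qquad\text{for }\psi=1\text{ and }\psi=s_{\theta_0}. \tag{14}$$

Indeed, the bias is $O(h)$, and the summands and their variances are $O(1/h)$. Bernstein's inequality on a grid of mesh $h^2/n$, together with the Lipschitz bound on $k_h$, gives (14). In particular, $\sup_uP_nk^u\le C$.

Also with probability tending to one, for all $\theta$,

$$|P_n\zeta_\theta|\le\varepsilon\|\theta-\theta_0\|,\qquad P_n\zeta_\theta^2\ge c\|\theta-\theta_0\|^2,\qquad\|\hat\theta_n-\theta_0\|\le\varepsilon. \tag{15}$$

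The first bound follows from (12) and $P_0\nabla\zeta_\theta=0$. For the second, identifiability and $I_0\succ0$ give the bound under $P_0$. It transfers to $P_n$ by (12) applied to $\nabla^2(\zeta_\theta^2)$, because $\zeta_\theta^2$ and its gradient vanish at $\theta_0$. For the third, $L=-P_0\log p_\theta$ is regular with Hessian $I_0$, and (12) gives $\|L_n-L\|_{C^2}=O_p(n^{-1/2})$. We now fix data satisfying (14) and (15).

*Step 2: a global lower bound.* Take $\eta\in(0,1)$ with $\eta|\zeta_\theta|\le1/2$ for all $\theta$. Put $\varrho=(1-\eta\zeta_\theta)/p_0$ and $a(u)=P_n(k^u\varrho)-1$. Then

$$\|a\|_\infty\le C(\varepsilon+\eta\|\theta-\theta_0\|),\qquad P_\theta a=P_n(\varrho p_\theta)-1+O(h^2).$$

The inequality $\log\hat p\le\varrho\hat p-1-\log\varrho$ and Hoeffding's lemma give

$$-\bar L(\theta)\le-P_n\log\varrho+\tau^{-1}\log P_\theta e^{\tau a}\le-P_n\log\varrho+P_\theta a+\tau\|a\|_\infty^2/2.$$

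Since $-\log(1-z)\le z+z^2$ for $|z|\le1/2$,

$$-\log\varrho+\varrho p_\theta-1\le\log p_0+\zeta_\theta-\eta(1-\eta)\zeta_\theta^2.$$

By (15), it follows that

$$\bar L(\theta)-L_n(\theta_0)\ge\{c\eta(1-\eta)-C\eta^2\}\|\theta-\theta_0\|^2-\varepsilon\|\theta-\theta_0\|-C\varepsilon^2,$$

with constants free of $\eta$. Fixing $\eta$ small enough gives

$$\bar L(\theta)\ge L_n(\theta_0)+c\|\theta-\theta_0\|^2-C\varepsilon^2\qquad\text{on }\Theta. \tag{16}$$

*Step 3: tilting.* In this step and the next, $\|\theta-\theta_0\|\le R\varepsilon$ for a fixed $R$, and constants may depend on $R$. Put

$$w=\hat p/p_\theta-1,\qquad B=P_n\{w-\log(1+w)\}\in[0,\infty],$$

and redefine $a(u)=P_n(k^u/p_\theta)-1$. Then $\|a\|_\infty\le C\varepsilon$, $P_\theta a=O(h^2)$, and $L_{m,n}=L_n(\theta)-\hat P_ma+B$. With $dQ\propto e^{\tau a}dP_\theta$,

$$Z=e^{-\lambda L_n(\theta)}(P_\theta e^{\tau a})^m\,\mathbb E_Qe^{-\lambda B},\qquad\frac{d\tilde P}{dQ^{\otimes m}}=\frac{e^{-\lambda B}}{\mathbb E_Qe^{-\lambda B}}.$$

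Under $Q^{\otimes m}$, each $w(y_i)$ has mean $O(\varepsilon)$ and variance $O\{1/(mh)\}$, so $\mathbb E_QP_nw^2\le C\varepsilon^2$. Let $\mathcal A=\{\max_i|w(y_i)|\le1/2\}$. Bernstein's inequality gives $Q^{\otimes m}(\mathcal A^c)\le2ne^{-cmh}$.

On $\mathcal A$ we have $P_nw^2/3\le B\le P_nw^2$. By Markov's inequality, $B\le C\varepsilon^2$ with probability at least $1/2$. Since $\lambda\varepsilon^2\to\infty$, this gives $\mathbb E_Qe^{-\lambda B}\ge e^{-C\lambda\varepsilon^2}$. Together with $P_\theta e^{\tau a}\ge e^{\tau P_\theta a}$, we obtain

$$\bar L(\theta)\le L_n(\theta)+C\varepsilon^2. \tag{17}$$

We also obtain $\tilde{\mathbb E}e^{\lambda B}\le e^{C\lambda\varepsilon^2}$, and hence $\tilde{\mathbb E}B\le C\varepsilon^2$. Using (13), we conclude that

$$\tilde{\mathbb E}[\mathbf 1_{\mathcal A}P_nw^2]\le C\varepsilon^2,\qquad\tilde P(\mathcal A^c)\le2ne^{C\lambda\varepsilon^2-cmh}\le\frac C{mh}\le C\tau\varepsilon^2. \tag{18}$$

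*Step 4: conditioning.* On $\mathcal A$, put $g(u)=P_n(k^u/\hat p)-1$. This function is uniformly bounded, and $g(u)-a(u)=-P_n(k^uw/\hat p)$. By the Cauchy–Schwarz inequality, $\{g(u)-a(u)\}^2\le CP_n(k^uw^2)$. Integrating in $u$ gives

$$P_\theta g^2\le C(\varepsilon^2+P_nw^2). \tag{19}$$

Replacing $U_1$ by $u$ adds $(k^u-k^{U_1})/m=O\{1/(mh)\}$ to $\hat p$. Since $P_n(k^u)^2\le C/h$, on $\mathcal A$ this changes $-\lambda L_{m,n}$ by $\tau\{g(u)-g(U_1)\}+O\{\tau/(mh)\}$. On $\mathcal A$, the conditional density of $U_1$ given $U_{2:m}$, relative to $P_\theta$, is therefore

$$1+\tau(g-P_\theta g)+O\{\tau(g^2+P_\theta g^2+\varepsilon^2)\}.$$

By (18) and (19), every bounded $\psi$ with $P_\theta\psi=0$ satisfies

$$\tilde{\mathbb E}\psi(U_1)=\tau\,\tilde{\mathbb E}[\mathbf 1_{\mathcal A}P_\theta(\psi g)]+O(\tau\varepsilon^2\|\psi\|_\infty),\qquad|\tilde{\mathbb E}\psi(U_1)|\le C\varepsilon\|\psi\|_\infty. \tag{20}$$

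We apply this to the components of $s_\theta$. On $\mathcal A$,

$$P_\theta(s_\theta g)=P_n\Big(\frac{k_h*\dot p_\theta}{\hat p}\Big)=P_ns_\theta-P_n(s_\theta w)+O(P_nw^2+h^2).$$

Put $\chi(u)=P_n(k^us_\theta/p_\theta)$. Then $P_\theta\chi=P_ns_\theta+O(h^2)$, and $\|\chi-s_\theta\|_\infty\le C\varepsilon$ by (14). For every $u_{1:m}$,

$$P_n(s_\theta w)=\hat P_m\chi-P_ns_\theta=(\hat P_m-P_\theta)\chi+O(h^2).$$

This quantity is bounded, so by (18) the indicator of $\mathcal A$ changes its expectation by $O(\varepsilon^2)$. The second bound in (20), applied to the centred version of $\chi-s_\theta$, now gives

$$\tilde{\mathbb E}[\mathbf 1_{\mathcal A}P_n(s_\theta w)]=\tilde{\mathbb E}s_\theta(U_1)+O(\varepsilon^2).$$

Substituting into the first identity in (20) yields $(1+\tau)\tilde{\mathbb E}s_\theta(U_1)=\tau P_ns_\theta+O(\tau\varepsilon^2)$. Since $\nabla\bar L=-\tau^{-1}\tilde{\mathbb E}s_\theta(U_1)$, we have shown that

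$$\nabla\bar L(\theta)=\frac{\nabla L_n(\theta)}{1+\tau}+O(\varepsilon^2)\qquad\text{for }\|\theta-\theta_0\|\le R\varepsilon. \tag{21}$$

*Step 5: the limit.* By (17) with $R=1$, $\bar L(\hat\theta_n)\le L_n(\theta_0)+C\varepsilon^2$. In view of (16), we can fix $R\ge2$ so large that

$$\bar L(\theta)-\bar L(\hat\theta_n)\ge c\|\theta-\hat\theta_n\|^2\qquad\text{for }\|\theta-\theta_0\|>R\varepsilon.$$

Inside this ball, integrating (21) gives

$$\lambda\{\bar L(\hat\theta_n+t/\sqrt\lambda)-\bar L(\hat\theta_n)\}=\frac{t^\top\{I_0+o_p(1)\}t}{2(1+\tau)}+O(\sqrt\lambda\,\varepsilon^2\|t\|)$$

uniformly in $t$. As $\sqrt\lambda\,\varepsilon^2\to0$, Lemma 3 applies with $V=I_0/(1+\tau_*)$ along subsequences with $\tau\to\tau_*$. Since $(1+\tau)/\lambda=\lambda^{-1}+m^{-1}$, this proves the normal approximation. The moment convergence in Lemma 3 gives $\mathcal E_{m,n}=O_p(n^{-1})$.

*Step 6: the thresholds.* Lemma 3 also shows that the Bayes posterior is within $o_p(1)$ of $\mathcal N(\hat\theta_n,n^{-1}I_0^{-1})$ in total variation. The conditions of Proposition 1 hold by Assumption 3(i), so $m\gtrsim n$ is necessary in (i). The rest of (i), and (ii), follow by comparing covariances.

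In (iii), $-\nabla_\theta^2\log p_\theta(u)$ equals the Fisher information at $\theta$. By taking $r$ small in Proposition 1, we can make $J$ arbitrarily close to $I_0$ and the prior ratio arbitrarily close to one. If $m\le(1-\delta)n$, there is then a constant $\vartheta<1$ such that, for large $n$ and $\|\theta-\theta_0\|\le r$,

$$\bar\pi(\theta)\le\vartheta\,\max_{\theta'}\mathcal N(\theta';\hat\theta_n,n^{-1}I_0^{-1}).$$

The normal density exceeds this level only on an ellipsoid shrinking to $\theta_0$, and the integral of the excess is a positive constant free of $n$. The total variation distance is therefore bounded away from zero with probability tending to one. ∎
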